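# THE EXACT RATE OF ONE-PASS SAMPLING FOR LOCALLY LOW-PASS SIGNALS AT HIGH SIGNAL-TO-NOISE RATIO

Claude

*Autonomous unpublished manuscript*

A sampler reads a noisy signal in time order and cannot return to earlier times. We require it to recover every bounded signal of bandwidth $F$ with uniform error at most $\epsilon$, except with probability $\delta$, and ask how slowly it can sample when the local spectrum is narrow. We work with long records, Gaussian noise whose level is a fixed power of $\epsilon$, and limits in which $\epsilon,\delta\to0$ and $F$ diverges more slowly than $\log(1/\epsilon)/\{\log(1/\delta)\}^{1/2}$. For slowly varying low-pass spectra with a flat passband and a log-convex roll-off, we find the minimal rate exactly to first order. It is the width of the band over which the geometric mean of the spectrum equals $\epsilon$. One real-time rule attains it without knowing the spectrum, and delaying the reconstruction does not reduce it. The rate strictly exceeds the local Nyquist rate, which a sampler that may go back can attain. For a sharp cut-off, with amplitude $A$ and noise level $\sigma$, the ratio is $\log(A/\sigma)/\log(\epsilon/\sigma)$.

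## 1. Introduction.

Hall and Penev (2004) studied a recorder that changes its sampling rate online, at high signal-to-noise ratio and with no chance of re-sampling. Their rule raises the rate when fine-scale wavelet coefficients become large, on the view that these give warning of still higher frequencies. They showed that the rule behaves as intended for a particular model of fluctuations, and they judged recovery of those fluctuations in the supremum metric.

That work leaves two basic questions. Can such a recorder be trusted never to miss anything, without assuming that signals give warning? If so, what is the least rate at which it can run? One would expect the second answer to be the local Nyquist rate. We show that the first answer is yes for band-limited signals, and that the expected second answer is wrong.

Call a sampler *reliable* if, with probability at least $1-\delta$, it recovers any given bounded signal of bandwidth $F$ to within $\epsilon$ at all times. Suppose the signal actually presented has, near some time, amplitude $A\gg\epsilon$ on a band of width $B\ll F$, and lies below the noise level $\sigma\ll\epsilon$ at other frequencies. A reliable nonadaptive sampler needs rate at least $F$, to first order. One that may go back needs only $B$. For one that cannot go back, the minimal rate is

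$$\rho=B\,\frac{\log(A/\sigma)}{\log(\epsilon/\sigma)}.\tag{1.1}$$

More generally, for spectra with a flat passband and a log-convex roll-off, $\rho$ is the width of the band over which the geometric mean of the spectrum is $\epsilon$. By the Kolmogorov–Szegő formula [Grenander and Szegő (1958)], this is the uniform rate at which a Gaussian signal with that spectrum can be *predicted* to accuracy $\epsilon$. So a recorder must sample fast enough to predict, even if nobody needs its output until the recording is over.

The reason is that a short burst of high frequency can hide inside the prediction error of the background. Later data expose it, but by then it has ended and cannot be measured. Conversely, a band-limited signal cannot depart from an accurate prediction instantaneously, and a few randomly placed samples detect the departure in time. The main difficulty is to show that no irregular or clustered pattern of samples does better.

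The results are first-order limits as $\epsilon,\delta\to0$, with $\sigma$ a fixed power of $\epsilon$. The record is long and the spectrum varies slowly along it. The bandwidth $F$ diverges, but more slowly than $\log(1/\epsilon)/\{\log(1/\delta)\}^{1/2}$. We show that this order is critical, since beyond it even silence cannot be monitored at a bounded rate. For spectra of other shapes we prove only that the rate in (2.4) below is sufficient.

Hall, Kerkyacharian and Picard (2004) obtained near-optimal convergence rates for threshold-based switching. Castro, Willett and Nowak (2005) and Bull (2013) treated adaptive designs that may revisit any point. Landau (1967) gave the necessary sampling density for a known spectrum. Versions for a known, varying bandwidth were developed by Horiuchi (1968), Clark, Palmer and Lawrence (1985), Gröchenig and Klotz (2017) and Andreolli and Gröchenig (2023). Mishali and Eldar (2009) studied nonadaptive sampling of unknown bands, and Feizi, Goyal and Médard (2012) studied causal adaptive sampling of stochastic models. Huang and Zhang (2026) gave sharp errors for recovering band-limited functions from one-sided samples. We know of no earlier determination of the minimal rate for reliable one-pass sampling.

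## 2. Methodology.

2.1. *Signals, data and schemes.* Let $\mathcal B_F$ be the set of entire functions of exponential type at most $\pi F$ that are real and bounded by 1 on the real line. Their frequencies lie in $[-F/2,F/2]$. For $g\in\mathcal B_F$ we observe

$$Y_i=g(T_i)+\sigma\xi_i,\qquad 1\le i\le N,\tag{2.1}$$

where the $\xi_i$ are independent standard normal variables, and we wish to recover $g$ on $[0,n]$. Limits are taken as $L\to\infty$, where throughout

$$\epsilon=e^{-L},\qquad\sigma=\epsilon^\beta\ \ (\beta>1\text{ fixed}),\qquad n/L\to\infty,\qquad\log n=o(L).\tag{2.2}$$

A *scheme* chooses each $T_i\in\mathbb R$ using earlier data and independent randomization. It stops after $N\le1/\epsilon$ samples and returns an estimate $\hat g$. The cap on $N$ exceeds every power of $n$, and serves only to prevent the noise from being averaged away.

A scheme has *look-back* $\tau$ if $T_i\ge\max_{j<i}T_j-\tau$ for all $i$. It is *one-pass* if $\tau=0$. It is *real-time* if, in addition, $\hat g(t)$ uses only samples with $T_i\le t$. It is *reliable* if

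$$P_g\Big(\sup_{[0,n]}|\hat g-g|>\epsilon\Big)\le\delta\qquad\text{for every }g\in\mathcal B_F.\tag{2.3}$$

The quantities $F$, $\delta$ and $\tau$ may depend on $L$. They, and the quantities in (2.2), are known to the scheme.

2.2. *Local spectra.* We describe local frequency content by the Gabor transform

$$V_g(t,\omega)=n^{-1/2}\int g(s)\,e^{-\pi(s-t)^2/n}\,e^{-2\pi i\omega s}\,ds.$$

A *profile* is an even continuous function $a:\mathbb R\to[0,\beta]$ that equals $\beta$ outside a bounded set. It represents the spectrum $\epsilon^{a(\omega)}$, floored at the noise level.

A *family* $(a_x)$ consists of profiles that are jointly continuous in $(x,\omega)\in[0,1]\times\mathbb R$ and equal $\beta$ for $|\omega|\ge\omega_1$, for a common $\omega_1$. We extend it constantly to $x<0$ and $x>1$, and put

$$\mathcal C(a)=\{g\in\mathcal B_F:\ |V_g(t,\omega)|\le\epsilon^{a_{t/n}(\omega)}\text{ for all }t,\omega\}.$$

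Cost will be measured on $\mathcal C(a)$, while reliability is required on all of $\mathcal B_F$. To each profile we attach two rates,

$$\lambda(a)=|\{\omega:a(\omega)\le1\}|,\qquad\rho(a)=\inf_{1<b\le\beta}\frac1{b-1}\int(b-a)_+\,d\omega.\tag{2.4}$$

The first is the local Nyquist rate. To interpret the second, suppose $a$ is nondecreasing in $|\omega|$ and $a(0)<1$. Then $\rho(a)$ is the unique solution $r$ of

$$\bar a(r)\equiv\frac1r\int_{-r/2}^{r/2}a(\omega)\,d\omega=1.\tag{2.5}$$

Indeed, that solution satisfies $(b-1)r=\int_{-r/2}^{r/2}(b-a)\le\int(b-a)_+$, with equality at $b=a(r/2)$.

We call a profile *low-pass* if, for some $B\ge0$, it is constant on $[0,B/2]$ and concave on $[B/2,\infty)$. Such a profile is nondecreasing in $|\omega|$.

2.3. *The guard.* Our scheme has two parts. A tracker proposes predictions, and a guard tests them before they are used. The guard has parameters $0<\eta\le(\beta-1)/4$ and an integer $m_0\ge1$. Put

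$$k=\lceil\eta L/200\rceil,\qquad W=\frac{k\,e^{-200\beta/\eta}}{2\pi eF},\qquad\ell=\big\lceil\{\log(2m_0/\delta)\}^{1/2}\big\rceil.$$

Divide time into blocks $S_m=[mW,(m+1)W]$, $m\ge-3$. At the end of $S_m$ the tracker proposes a polynomial $P_m$ of degree at most $k$. The guard then acts as follows.

(G.1) Cut $S_{m+1}$ into $\ell$ equal cells, and sample at an independent uniform point of each. Raise an *alarm* if any of these observations differs from $P_m$ by more than $\epsilon^{1+\eta}$.

(G.2) After an alarm, sample at the $k+1$ Chebyshev nodes of $S_{m+2}$, and replace $P_m$ by the interpolant of those observations.

(G.3) Put $\hat g=P_m$ on $S_{m+3}$.

Once $m_0$ alarms have occurred, the replacement in (G.2) is made for every later proposal, without a test.

Random sampling as a defence against aliasing goes back to Shapiro and Silverman (1960); see also Bass and Gröchenig (2010). The inequality behind (G.1) is of Remez type; compare Kovrijkine (2001).

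2.4. *The tracker.* Group the blocks into *frames* of length $T\sim(nL)^{1/2}$, and put $T'=T+2(TL)^{1/2}$. A *model* is a pair $(\alpha,b)$. Here $\beta-\alpha$ is an even, nonnegative, continuous, compactly supported, piecewise linear function with rational knots and values, and $1<b\le\beta$ with $\beta-b$ rational. The *price* of the model is $(b-1)^{-1}\int(b-\alpha)_+$.

Given a model, let $\varphi(t)$ be the vector with entries $\epsilon^{\alpha(\omega)}e^{2\pi i\omega t}$, indexed by those $\omega\in\mathbb Z/T'$ for which $\alpha(\omega)<b$. Put

$$\Gamma=I+\epsilon^{-2b}\sum_i\varphi(t_i)\varphi(t_i)^*,\qquad v(t)^2=\varphi(t)^*\Gamma^{-1}\varphi(t),$$

where the $t_i$ are the points chosen so far by the tracker in the current frame and under the current model.

At the start of a block, the tracker adds points of that block at which $v>\epsilon^{1+2\eta}$, one at a time, until no such point remains. This needs no observations, so the tracker's and the guard's samples in the block can be taken in time order. At the end of the block the tracker forms the ridge estimate

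$$\tilde g(t)=\operatorname{Re}\Big\{\epsilon^{-2b}\varphi(t)^*\Gamma^{-1}\sum_i\varphi(t_i)Y_i\Big\}.$$

It proposes the polynomial that interpolates $\tilde g$ at the Chebyshev nodes of the block.

Querying where a ridge estimate is uncertain, and counting queries by a determinant, are standard in online learning. See Cesa-Bianchi, Gentile and Orabona (2009) and Abbasi-Yadkori, Pál and Szepesvári (2011).

2.5. *Changing the rate.* Enumerate the models. Given an integer $J$, list the first $J$ in order of increasing price. Let $\eta$ be the least value of $(b-1)/(2J+2)$ on the list, and let $m_0=2J^2+1$. Group the frames into $J$ *epochs*, each of length asymptotic to $n/J$.

Each epoch starts with the cheapest model. When a proposal made in that epoch under the current model raises an alarm, the next model, if there is one, takes over from the next block. This is identification by enumeration, in the sense of Gold (1967). Finally, $J$ is allowed to grow slowly with $L$.

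## 3. Rates for particular spectra.

3.1. *Sharp cut-off.* Let the spectrum be $A=\epsilon^{a_*}$ for $|\omega|\le B(x)/2$ and $\sigma$ elsewhere, where $0\le a_*<1$ and $B$ is positive and continuous. The corresponding class lies between those of two continuous low-pass families with arbitrarily narrow linear transitions. The results of Section 4 therefore apply to it.

Here $\lambda=B$ and $\rho=B(\beta-a_*)/(\beta-1)$, which is (1.1). If the tolerance lies halfway between signal and noise on a decibel scale, being unable to go back doubles the rate. The penalty is unbounded as $\beta\downarrow1$.

3.2. *Gradual roll-off.* Let $a(\omega)=\min(\beta,|\omega/\omega_0|^p)$, with $\beta\ge1+p$. Then $\lambda=2\omega_0$, and (2.5) gives

$$\rho/\lambda=(1+p)^{1/p}.$$

For $p\le1$ the profile is low-pass and this ratio is exact. Exponential decay, which is typical of signals analytic in a strip, gives the factor 2. The factor increases to $e$ as $p\downarrow0$. For $p>1$ we prove only that the ratio suffices; for a Gaussian spectrum it is $3^{1/2}$.

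## 4. Theoretical properties.

We first describe the results in words. The conditions follow, and proofs are in Section 5.

PROPERTY I (The rate $\rho$ suffices). One reliable real-time scheme runs at average rate at most $\int\rho(a_x)\,dx$ on every class $\mathcal C(a)$. See Theorem 4.1.

PROPERTY II (The rate $\rho$ is necessary). For low-pass families, no reliable scheme with look-back $o(L)$ does better, however long it delays its output. See Theorem 4.2.

PROPERTY III (Going back restores the local Nyquist rate). Look-back of larger order than $L$ reduces the rate from $\rho$ to $\lambda$. See Theorem 4.3.

PROPERTY IV (Silence has a cost). The least rate at which a reliable scheme can idle is of order $F\{\log(1/\delta)\}^{1/2}/L$. See Theorem 4.4.

For the first three theorems we assume that

$$F\to\infty,\qquad\delta\to0,\qquad F\{\log(1/\delta)\}^{1/2}=o(L).\tag{4.1}$$

A scheme now means a sequence of schemes indexed by $L$, and reliability is required for all large $L$. Write

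$$R(a)=n^{-1}\sup_{g\in\mathcal C(a)}E_gN.$$

THEOREM 4.1. *Assume* (2.2) *and* (4.1). *If $J\to\infty$ sufficiently slowly, the real-time scheme of Section* 2 *is reliable and satisfies, for every family $(a_x)$,*

$$\limsup R(a)\le\int_0^1\rho(a_x)\,dx.$$

*The choice of $J$ does not depend on the family.*

The converse is our main result. It covers schemes that know the family, cluster their samples in any way, and compute $\hat g$ from the whole record.

THEOREM 4.2. *Assume* (2.2) *and* (4.1). *Suppose that for almost every $x$ the profile $a_x$ is low-pass and $a_x(0)\ne1$. Then every reliable scheme with look-back $\tau=o(L)$ satisfies*

$$\liminf R(a)\ge\int_0^1\rho(a_x)\,dx.$$

The next theorem shows that the excess over $\lambda$ is due to the order of sampling, and not to ignorance of the spectrum.

THEOREM 4.3. *Assume* (2.2) *and* (4.1).

(a) *If $\tau/L\to\infty$, there is a reliable scheme with look-back $\tau$ such that $\limsup R(a)\le\int_0^1\lambda(a_x)\,dx$ for every family.*

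(b) *For every family and every reliable scheme, $\liminf R(a)\ge\int_0^1|\{a_x<1\}|\,dx$.*

(c) *A reliable scheme in which $N$ and the $T_i$ do not depend on the observations has $EN\ge\{1-o(1)\}Fn$.*

For the families in Theorem 4.2, the bounds in (a) and (b) agree. Moreover $\rho(a)>\lambda(a)$ for every low-pass profile with $a(0)<1$, because $\bar a\{\lambda(a)\}<1$.

THEOREM 4.4. *Assume* (2.2), *and that $F\ge1$, $\log F=o(L)$, $\delta\to0$ and $\log(1/\delta)\le L^2$. Then the least value of $E_gN$ at $g=0$, among reliable schemes, is of exact order*

$$nF\{\log(1/\delta)\}^{1/2}/L.$$

*This holds both for real-time schemes and for unrestricted ones. The implied constants depend only on $\beta$.*

Every class $\mathcal C(a)$ contains zero. So, in the range of Theorem 4.4, no reliable scheme has bounded $R(a)$ when $F\{\log(1/\delta)\}^{1/2}/L\to\infty$. The theorem also limits dual-rate devices. If the high rate is $F$, reliability forces the ratio of high rate to idle rate to be $O[L/\{\log(1/\delta)\}^{1/2}]$.

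## 5. Technical arguments.

5.1. *Cut-off functions.* The letters $c$ and $C$ denote positive constants not depending on $L$. Powers of $n$, $F$ and $L$ are $\epsilon^{-o(1)}$. A quantity is *negligible* if its modulus is at most $\epsilon^{2\beta+2-o(1)}$. Put

$$K=2\lceil(\beta+1)L\rceil,\qquad\operatorname{sinc}x=\frac{\sin\pi x}{\pi x},$$

so that $\pi^{-K}$ is negligible. Let $\mathcal N$ be the event that $|\xi_i|\le2L$ for all $i\le1/\epsilon$. Its complement has probability at most $e^{L-2L^2}\le\delta/2$, and contributes $o(1)$ to $EN$.

Let $I$ be an interval with $|I|\le n$ and $|I|/L\to\infty$, and put $h=(|I|L)^{1/2}$. Convolve the indicator of the $h$-neighbourhood of $I$ with the probability density proportional to $\operatorname{sinc}(t/h)^K$, and call the result $\chi_I$. Since $|\operatorname{sinc}x|\le1/|\pi x|$, it has the following properties.

- It takes values in $[0,1]$, and its spectrum lies in $[-K/2h,K/2h]$, an interval that shrinks to $\{0\}$.
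- On $I$, the difference $1-\chi_I$ is negligible.
- At distance $d\ge2h$ from $I$, it is at most a negligible multiple of $(h/d)^2$.

LEMMA 5.1. *Fix a model $(\alpha,b)$ and $c>0$. Let $I$ have length $T$, where $T/L\to\infty$ and $T/n\to0$. Suppose $g\in\mathcal B_F$, and $|V_g(t,\omega)|\le\epsilon^{\alpha(\omega)}$ for all $\omega$ and all $t$ within $cn$ of $I$. Then on $I$, up to a negligible error,*

$$g(t)=\sum_{\omega\in\mathbb Z/T',\,|\omega|\le F}c_\omega e^{2\pi i\omega t},\qquad|c_\omega|\le\epsilon^{\alpha(\omega)-o(1)},$$

*uniformly in $g$ and $I$.*

PROOF. The $T'$-periodization of $g\chi_I$ differs negligibly from $g$ on $I$. Its Fourier coefficients are $\widehat{g\chi_I}(\omega)/T'$, and these vanish for $|\omega|>F$. The Gaussian window integrates to 1, so

$$\widehat{g\chi_I}(\omega)=\int\{V_g(t,\cdot)*\hat\chi_I\}(\omega)\,dt.$$

For $t$ within $cn$ of $I$, the integrand is at most $\|\hat\chi_I\|_1\epsilon^{\alpha(\omega)-o(1)}$, and $\|\hat\chi_I\|_1=O(T)$. For other $t$, bound it by the convolution of $\chi_I$ with the window. The integral of that bound over those $t$ is negligible, because $n/L\to\infty$. ∎

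5.2. *Reliability of the guard.*

LEMMA 5.2. *Let $p\ne0$ be a polynomial of degree at most $k$, where $k\ge1$, and let $\|p\|$ be its maximum modulus on an interval. Let $U_1,\dots,U_\ell$ be independent and uniform on the $\ell$ equal cells of that interval. Then*

$$P\Big\{\max_i|p(U_i)|\le e^{-125k}\|p\|\Big\}\le e^{-\ell^2}.$$

PROOF. Take the interval to be $[0,1]$, and let $x_j$ be the point of it nearest to the $j$th zero of $p$. Comparing linear factors gives

$$\log\frac{\|p\|}{|p(U_i)|}\le\sum_j\log\frac2{|U_i-x_j|}\le d_i+{\sum_j}'\log\frac1{\ell|U_i-x_j|}.$$

The last sum is over the $k_i$ points $x_j$ lying in cell $i$ or an adjacent cell. Also $d_i=\sum_j\log\{2\ell/\max(1,m_{ij}-1)\}$, where $m_{ij}$ is the distance from $i$ to the index of the cell containing $x_j$.

We have $\sum k_i\le3k$ and

$$\sum_id_i\le k\Big\{3\log2\ell+2\sum_{m\le\ell}\log(2\ell/m)\Big\}\le7k\ell.$$

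Hence at least $\ell/2$ cells have both $d_i\le28k$ and $k_i\le12k/\ell$.

In such a cell, $|p(U_i)|\le e^{-125k}\|p\|$ requires $k_i\ge1$, and requires the average of the terms of $\sum'$ to exceed $8\ell$. Now $E(\ell|U_i-x|)^{-1/2}<3$ for every $x$. By Jensen's and Markov's inequalities the probability of this is at most $3e^{-4\ell}\le e^{-2\ell}$. The result follows by independence. ∎

By Bernstein's inequality, $|g^{(j)}|\le(\pi F)^j$. So on any four consecutive blocks, $g$ differs from its central Taylor polynomial $Q$ of degree $k$ by at most

$$\{2\pi eFW/(k+1)\}^{k+1}\le\sigma.$$

By Chebyshev's growth bound, a polynomial of degree $k$ bounded by 1 on a block is bounded by $14^k\le e^{3k}$ on the next three. The Lebesgue constant of the Chebyshev nodes is at most $e^k$. These facts give the following.

(5.1) If values at the nodes of a block are within $\gamma\ge\sigma$ of $g$, then their interpolant is within $3e^{4k}\gamma$ of $g$ on the next three blocks.

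In particular, on $\mathcal N$ every replacement made in (G.2) is accurate to within $\epsilon$.

Call a proposal $P_m$ *bad* if its error on $S_{m+3}$ exceeds $\epsilon$. Then $\sup_{S_{m+1}}|P_m-Q|\ge e^{-3k}\epsilon/2$. If it passes (G.1) and $\mathcal N$ holds, then $|P_m-Q|\le2\epsilon^{1+\eta}$ at every test point. For large $L$ we have $4e^{3k}\epsilon^\eta\le e^{-125k}$, so the event in Lemma 5.2 occurs.

Each proposal is fixed before its test points are drawn. The first bad proposal to pass must be among the first $m_0$ bad proposals tested. The probability of failure is therefore at most

$$m_0e^{-\ell^2}+\delta/2\le\delta.$$

Thus the guard makes the scheme reliable, whatever the tracker proposes.

5.3. *Proofs of Theorems* 4.1 *and* 4.3(a). Fix $J$. We first count the points chosen in one frame under one model. Each point multiplies $\det\Gamma$ by $1+\epsilon^{-2b}v^2\ge\epsilon^{-2(b-1-2\eta)}$. After $m$ points, Hadamard's inequality gives

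$$m(b-1-2\eta)\le\sum_{\omega\in\mathbb Z/T'}\{b-\alpha(\omega)\}_++CT\,\frac{\log(1+m)}L.$$

This forces $m\le T^2$, so the last term is $o(T)$. By the choice of $\eta$,

$$m\le(1+J^{-1})\,T\times\text{price}+o(T).\tag{5.2}$$

In particular $N=O(nF)$ always, so the cap on $N$ is respected.

Call a model *valid* for $g$ in an epoch if $|V_g(t,\omega)|\le\epsilon^{\alpha(\omega)}$ for all $\omega$ and all $t$ within $n/J$ of the epoch. In that case Lemma 5.1 gives, on each frame,

$$g(t)=\varphi(t)^*\theta+O(\epsilon^{b-o(1)}),\qquad\|\theta\|\le\epsilon^{-o(1)}.$$

Put $e_i=Y_i-\varphi(t_i)^*\theta$. The ridge estimate of $\theta$ has error $\Gamma^{-1}\{\epsilon^{-2b}\sum\varphi(t_i)e_i-\theta\}$. The $\Gamma$-norm of this is at most $\epsilon^{-b}\|e\|+\|\theta\|$, which is at most $\epsilon^{-o(1)}$ on $\mathcal N$.

By the Cauchy–Schwarz inequality, $|\tilde g-g|\le\epsilon^{1+2\eta-o(1)}$ on the block just completed. By (5.1), the proposal raises no alarm.

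Now suppose every epoch has a valid model on the list, and let $c_l$ be the least price of such a model in epoch $l$. On $\mathcal N$ the tracker never moves past the first valid model. Each earlier model causes at most two alarms per epoch, so there are fewer than $m_0$ alarms in all. By (4.1), the guard takes $O(\ell n/W)+O(L)=o(n)$ samples.

The number of frame–model pairs used in an epoch exceeds the number of its frames by at most $J$. So (5.2) shows that there is an $L_J$, not depending on $g$, such that for $L\ge L_J$ the scheme is reliable and

$$E_gN/n\le(1+J^{-1})J^{-1}\sum_lc_l+J^{-1}.\tag{5.3}$$

Let $J=J(L)\to\infty$ slowly enough that $L\ge L_J$.

Given a family, let $c_J(x)$ be the least price of a listed model with $\alpha\le a_{x'}$ whenever $|x'-x|\le3/J$. For $g\in\mathcal C(a)$ we have $J^{-1}\sum c_l\le\int_0^1c_J$.

For large $J$ the functions $c_J$ are uniformly bounded, because the list contains a fixed model with $\alpha\le0$ on $[-\omega_1,\omega_1]$. Approximating $a_x$ strictly from below on that interval shows that $\limsup c_J(x)\le\rho(a_x)$. Fatou's lemma and (5.3) prove Theorem 4.1.

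For Theorem 4.3(a), take $T\sim\min\{(nL)^{1/2},\tau/2\}$, and redefine the price as $|\{\alpha<b\}|$. The vector $\varphi$ has $d=T'|\{\alpha<b\}|+O(1)$ entries. Whenever the frame or the model changes, sample at $d$ points of the frame that maximize $|\det\{\varphi(t_1),\dots,\varphi(t_d)\}|$. Let $\tilde g$ be the real part of the interpolant of these observations in the span of the entries of $\varphi$. This requires look-back at most $T$.

By maximality, the Lagrange functions are bounded by 1 on the frame. So for a valid model, $|\tilde g-g|\le\epsilon^{b-o(1)}$ on $\mathcal N$. The rest of the proof is unchanged. ∎

5.4. *Gaussian signals, and the rest of Theorem* 4.3.

LEMMA 5.3. *Apply a reliable scheme to $g=g_0+\sum Z_jf_j$. Here the sum is finite, the $Z_j$ are independent standard normal variables independent of $g_0$, and $P(g\in\mathcal B_F)\to1$. Write $f_u=\sum u_jf_j$, and fix $c>0$. Then the probability that some unit vector $u$ satisfies*

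$$\sum_if_u(T_i)^2\le\sigma^2\quad\text{and}\quad\sup_{[0,n]}|f_u|\ge\epsilon^{1-c}$$

*is at most $\delta+2\epsilon^c+P(g\notin\mathcal B_F)$, and so tends to zero.*

PROOF. Given $g_0$, the randomization and the data, $Z$ is Gaussian with precision matrix $\Pi=I+\sigma^{-2}\sum f(T_i)f(T_i)^{\mathsf T}$. The conditional variance of $g(t)$ is at least $f_u(t)^2/u^{\mathsf T}\Pi u$.

On the stated event, this is at least $\epsilon^{2-2c}/2$ for some $t\in[0,n]$. The conditional probability that $|\hat g(t)-g(t)|\le\epsilon$ is then at most $2\epsilon^c$. Now use (2.3). ∎

Divide $(0,1)$ into $p$ equal open cells $C_j$, and choose profiles $a^{(j)}$ with $a^{(j)}\ge a_x$ for $x\in C_j$. Let $I_j$ be $n$ times a fixed compact subinterval of $C_j$. From here on, $\eta>0$ denotes a small fixed number. Define the random signal

$$X(t)=\sum_j\chi_{I_j}(t)\sum_\omega\epsilon^{a^{(j)}(\omega)+\eta}\,(Z_{j\omega}\cos2\pi\omega t+Z'_{j\omega}\sin2\pi\omega t).\tag{5.4}$$

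The inner sum is over multiples of $1/|I_j|$ in $[0,\omega_1]$, and the coefficients are independent standard normal variables.

LEMMA 5.4. *For large $L$, if all coefficients in* (5.4) *have modulus at most $L$, then $X\in\mathcal C(a)$ and $|X|\le1/2$. This event has probability tending to* 1.

PROOF. There are $O(n)$ terms, each with spectrum in $[-\omega_1-1,\omega_1+1]$. This gives everything except the bound on $V_X$.

The Gabor transform of $\chi_{I_j}(t)e^{2\pi i\omega t}$ at $(t',\omega')$ has modulus at most 1. It is negligible unless $t'/n\in C_j$. It is also negligible unless $|\omega'-\omega|\le C(L/n)^{1/2}$, since the window has Fourier transform $e^{-\pi n\omega^2}$. By uniform continuity,

$$|V_X(t',\omega')|\le CnL\,\epsilon^{\eta+a_{t'/n}(\omega')-o(1)},$$

which suffices. ∎

To prove Theorem 4.3(b), let $d$ count the coefficients in (5.4) with $\omega>0$ and $a^{(j)}(\omega)<1-3\eta$. If $N<d$, some unit vector $u$ supported on these coefficients has $f_u(T_i)=0$ for all $i$. Parseval's identity on the $I_j$ gives $\sup_{[0,n]}|f_u|\ge\epsilon^{1-\eta}$.

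By Lemmas 5.3 and 5.4, with probability tending to 1 we have $X\in\mathcal C(a)$ and

$$N\ge d\ge\sum_j|I_j|\,|\{a^{(j)}<1-3\eta\}|-o(n).$$

Take $a^{(j)}=\sup_{x\in C_j}a_x$. Let $\eta\to0$ and $n^{-1}I_j\uparrow C_j$, and then let $p\to\infty$.

For (c), apply the same argument to $\epsilon^{1/2}\chi_{[0,n]}$ times a trigonometric polynomial of period $n$, with standard normal coefficients and frequencies in $(0,F/2-1]$. ∎

5.5. *Imitating a burst.* Put $q(x)=\operatorname{sinc}(x)\operatorname{sinc}(x/K)^K$ and $W_0=4K/F$. Since $F\to\infty$, we have $W_0=o(L)$. A *burst at $s$* is a function

$$\psi(t)=\epsilon^{1-\eta}\sum_{l=1}^K\gamma_l\,q\{F(t-s)/2-l\}.\tag{5.5}$$

It has type at most $\pi F$, and $\psi(s+2l/F)=\epsilon^{1-\eta}\gamma_l$. Call it *tame* if all $|\gamma_l|\le L$. A tame burst is negligible outside its *window* $[s-W_0,s+W_0]$, and satisfies

$$|\psi(t+iy)|\le KL\,\epsilon^{1-\eta}e^{\pi F|y|}.\tag{5.6}$$

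The next result is the central step. It shows that if past samples are sparse, in whatever pattern, then at many locations a burst looks at those samples like a small change in the background.

PROPOSITION 5.5. *Let $a$ be a piecewise linear low-pass profile with $B>0$. Let $r>B$ satisfy $\bar a\equiv\bar a(r)<1$, and let $0<\eta\le(1-\bar a)/10$. There are $M,c_0>0$ such that the following holds for large $L$.*

*Let $t_1\ge t_2\ge\cdots$ be points of $[-ML,0]$ with $t_i\le-i/r$. Then there is a set $E\subset[-ML/2,-c_0L]$, of measure at least $c_0L$, such that for each $s\in E$:*

(i) *fewer than $K$ of the $t_i$ lie in the window at $s$;*

(ii) *for every tame burst $\psi$ at $s$ there is a smooth real function $\Phi$, supported in $[-ML,ML]$, for which every $\Phi(t_i)-\psi(t_i)$ is negligible and*

$$|\hat\Phi(\omega)|\le\epsilon^{a(\omega)+3\eta}/(1+\omega^2)\qquad\text{for all }\omega.$$

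The proof starts from a potential associated with uniform sampling, of the kind that arises in constrained equilibrium problems [Rakhmanov (1996)]. We then move its mass to the actual sample points. For the standard potential theory used, see Ransford (1995).

Write $z=x+iy$, and define the Lipschitz function

$$\Lambda(y)=\sup_{\omega\ge B/2}\{a(\omega)-2\pi\omega|y|\}.$$

Note that $\Lambda(0)=\beta$. For a domain $D$ with Green function $G$, write $G[\nu](z)=\int_DG(z,\cdot)\,d\nu$. Let $\nu_r$ be $r$ times Lebesgue measure on the negative axis.

LEMMA 5.6. *Under the conditions of Proposition* 5.5 *there exist a bounded domain $D\ni0$, symmetric about the real axis and bounded by an analytic Jordan curve; a function $H$, harmonic in $D$ and continuous on $\bar D$; and a measure $m$ with bounded density on $D\cap[c,\infty)$, for some $c>0$; with the following properties. First, $H\le\eta-\Lambda(y)$ on $\partial D$. Second, $u=H-G[\nu_r]-G[m]$ satisfies*

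$$u(0)=-\bar a,\qquad u\le-a(0)\ \text{ on }D\cap\mathbb R.$$

PROOF. Let $\mathcal A$ be analytic in the unit disc, with $\mathcal A(0)=\bar a$ and $\operatorname{Re}\mathcal A(e^{i\theta})=a(r\theta/2\pi)$ for $|\theta|\le\pi$. Put

$$z(\zeta)=-\zeta\mathcal A'(\zeta)/r.$$

Then $\operatorname{Im}z=r^{-1}\partial_\theta\operatorname{Re}\mathcal A$ is bounded, with boundary values $a'(r\theta/2\pi)/2\pi$. Let $\theta_0=\pi B/r$. By concavity, these boundary values on $(0,\pi)$ form a finite sum $\sum c_l1_{(\theta_0,\theta_l)}$, with $c_l>0$ and $\theta_0<\theta_l\le\pi$. Comparing imaginary parts on the circle, and values at 0, gives

$$z=\frac1\pi\sum_lc_l\log(1+d_lv),\qquad v=\frac{2\zeta}{1-2\zeta\cos\theta_0+\zeta^2},\qquad d_l=\cos\theta_0-\cos\theta_l.$$

The map $\zeta\mapsto v$ takes the upper half-disc conformally onto the upper half-plane. It takes the arc $\theta_0<\theta\le\pi$ onto the ray $(-\infty,-1/(1+\cos\theta_0)]$.

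In the upper half-plane $\operatorname{Im}z>0$ and $\operatorname{Im}(dz/dv)<0$. Integrating $dz/dv$ along segments shows that $v\mapsto z$ is injective there. It is also increasing on the real axis to the right of the ray. By reflection, it maps the plane cut along the ray conformally onto a symmetric, simply connected domain $\Omega$. This domain lies in the strip $|y|<Y=\sum c_l$.

On the upper half of $\Omega$ define

$$u_0=-\operatorname{Re}\{\mathcal A(\zeta)+rz\log\zeta\},$$

and extend it continuously and evenly to $\Omega$. From the definition of $z(\zeta)$,

$$\partial_xu_0=-r\log|\zeta|,\qquad\partial_yu_0=r\arg\zeta\qquad(y>0).$$

So $u_0$ is subharmonic, with Riesz measure $(r/\pi)\arg\zeta\,dx$ on the real axis. This density is $r$ for $x<0$, is zero on $(0,c)$ where $c=z(1)$, and is bounded beyond $c$.

Also $u_0(0)=-\bar a$. On the real axis $u_0$ is nondecreasing, and it equals $-a(0)$ on $(c,\infty)$, which corresponds to the arc $0<\theta<\theta_0$.

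As $|\zeta|\to1$ we have $z=O\{|\log(1-|\zeta|)|\}$, so $x\log|\zeta|\to0$. In particular $u_0$ is bounded. Suppose $z$ leaves every compact subset of $\Omega$, with $y\ge0$. Along a subsequence, $\zeta\to e^{i\theta}$ with $\theta_0\le\theta\le\pi$.

If $\theta$ is $\theta_0$ or one of the $\theta_l$, then $|x|\to\infty$. Otherwise $2\pi y$ tends to the left derivative of $a$ at $\omega=r\theta/2\pi$, and concavity gives

$$u_0=-a(\omega)+2\pi\omega y+o(1)=-\Lambda(y)+o(1).$$

Put $u=u_0-\eta(2Y^2)^{-1}\operatorname{Re}z^2$. In both cases $\limsup\{u+\Lambda(y)\}\le\eta/2$.

Let $D$ be the image of a sufficiently large concentric subdisc under a symmetric Riemann map from the unit disc onto $\Omega$. The Riesz decomposition of $u$ in $D$ supplies $H$ and $m$. ∎

PROOF OF PROPOSITION 5.5. Take $D$, $H$, $m$ and $u$ from Lemma 5.6, and choose $M$ so that $\bar D\subset\{|z|<M/2\}$. Fix a compact set $D_1\subset D$ outside which $H\le2\eta-\Lambda(y)$. Let $\mu$ put mass $1/L$ at each point $t_i/L$ lying in $D$. Then $\mu[x,0]\le r|x|$ for $x\le0$. All estimates below are uniform in $\mu$.

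*Step* 1: *moving the mass.* Put $\Delta=G[\nu_r]-G[\mu]$. Let $\varsigma$ map $D$ conformally onto the strip $|y|<\pi/4$, and be real and increasing on the real axis. For real $x'<x$,

$$G(x,x')=\log\coth\{\varsigma(x)-\varsigma(x')\}.$$

So for $x\ge0$, Fubini's theorem gives

$$\Delta(x)=\int_{x'<0}\{r|x'|-\mu[x',0]\}\,\frac{2\varsigma'(x')\,dx'}{\sinh2\{\varsigma(x)-\varsigma(x')\}}.$$

Hence $0\le\Delta(x)\le\Delta(0)$. Define

$$U=H-G[\mu]-G[m]-\kappa=u+\Delta-\kappa,$$

where the constant $\kappa$ is chosen so that $\sup_{x\le0}U(x)=-\bar a$. Evaluating at 0 shows that $\kappa\ge\Delta(0)\ge0$. Thus $U\le u$ on the positive axis. Since $\bar a\ge a(0)$, we have $U\le-a(0)$ on all of $D\cap\mathbb R$.

Call $x\le0$ *good* if $U(x)\ge-\bar a-\eta$. Good points lie in $D_1$, since elsewhere on the axis $U\le2\eta-\beta$. By upper semicontinuity, the supremum $-\bar a$ is attained at some $x^*\le0$.

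*Step* 2: *there are many good points.* In a fixed neighbourhood of $D_1\cap(-\infty,0]$, the function $U$ equals $\int\log|z-x'|\,d\mu(x')$ plus a function with bounded Lipschitz constant. At a good point $x$ we have $G[\mu](x)\le C$. Therefore, for small $v>0$,

$$\mu[x-v,x+v]\le C/\log(1/v).\tag{5.7}$$

Let $S\subset[x-2v,x+2v]$ be an interval of length $v$. The average over $z\in S$ of $\log(|z-x'|/|x-x'|)$ is at least $-C$ for every real $x'$. It is at least $-Cv^{1/2}$ when $|x-x'|\ge v^{1/2}$. Applying (5.7) with $v^{1/2}$ in place of $v$, we obtain

$$v^{-1}\int_SU\ge U(x)-C/\log(1/v).\tag{5.8}$$

Take $x=x^*$ and $S=[x^*-v,x^*]$, with $v$ fixed and so small that $C/\log(1/v)\le\eta/4$. Since $U\le-\bar a$ on $S$, at least three quarters of $S$ is good.

Put $c_0=v/4$, and let $E$ consist of the points $Lx$ with $x$ good and $x\le-c_0$. Write $w=W_0/L$, which tends to zero. By (5.7), the window at any $s\in E$ contains $o(L)$ of the $t_i$. This proves (i).

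*Step* 3: *an analytic function vanishing at the samples.* Fix $s=Lx\in E$. By (5.8) there are $w_1,w_2\in[w,2w]$ such that $U\ge U(x)-o(1)$ at $x-w_1$ and at $x+w_2$. Let $\mathcal R$ be the boundary of the rectangle with these abscissae and with $|y|\le\eta/\pi F$. This half-height is at most $w$ and at least $cw$.

We claim that $U\ge-\bar a-\eta-o(1)$ on $\mathcal R$. On the vertical sides this holds because moving off the axis increases every $|z-x'|$. On the horizontal sides, the two bounds used for (5.8) hold pointwise, with $v=w$.

Let $m_L$ put masses $1/L$ at successive quantiles of $m$, so that $m_L\to m$ weakly. Then $G[m_L]\to G[m]$ uniformly near $D_1\cap(-\infty,0]$. Truncating the kernel, and using the bounded density of $m$, shows that $G[m_L]\ge G[m]-o(1)$ uniformly on $D_1\cap\mathbb R$.

Since $D$ is simply connected, there is an analytic function $f$ on $D$ with

$$L^{-1}\log|f|=H-G[\mu]-G[m_L]-\kappa.$$

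It vanishes at each $t_i/L\in D$, and

$$|f|\le\epsilon^{a(0)-o(1)}\text{ on }D\cap\mathbb R,\qquad|f|\le\epsilon^{\Lambda(y)-2\eta}\text{ on }D\setminus D_1,\qquad|f|\ge\epsilon^{\bar a+\eta+o(1)}\text{ on }\mathcal R.$$

Also $|f|\le e^{CL}$ on $D$. The two-constants theorem, applied on half-discs of fixed radius about $x$, therefore extends the first bound to the disc $|z-x|\le4w$.

*Step* 4: *interpolating the burst.* Define the analytic function

$$\phi(z)=\frac1{2\pi i}\oint_{\mathcal R}\frac{\psi(Lz')}{f(z')}\,\frac{f(z')-f(z)}{z'-z}\,dz',\qquad z\in D.$$

At a point $t_i/L$ inside $\mathcal R$ it equals $\psi(t_i)$. At one outside $\mathcal R$ it vanishes, and there $\psi(t_i)$ is negligible.

By (5.6), on $\mathcal R$ we have

$$|\psi(Lz')/f(z')|\le\epsilon^{1-\bar a-3\eta-o(1)}\le\epsilon^{6\eta}.$$

For $z$ outside $\mathcal R$, the term $f(z')$ in the numerator contributes nothing, by Cauchy's theorem. Hence $|\phi|\le C\epsilon^{6\eta}|f|$ when $|z-x|\ge4w$. The maximum principle bounds $\phi$ inside that disc.

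Fix a smooth function $\chi$, compactly supported in $D$ and equal to 1 near $D_1$. We have shown that

$$|\phi|\le C\epsilon^{a(0)+4\eta}\text{ on }D\cap\mathbb R,\qquad|\phi|\le C\epsilon^{\Lambda(y)+4\eta}\text{ near the support of }\nabla\chi.$$

Put $\Phi(t)=(\chi\phi)(t/L)$. It has the required values at the $t_i$. For $|\omega|\le B/2$, the first bound gives $|\hat\Phi(\omega)|\le CL\epsilon^{a(\omega)+4\eta}$.

For $|\omega|>B/2$, integrate by parts twice, and apply Stokes' theorem in the half-plane where $e^{-2\pi i\omega Lz}$ decays. This gives

$$|\hat\Phi(\omega)|\le\frac{CL}{(\omega L)^2}\iint|\partial_x^2(\phi\,\bar\partial\chi)|\,\epsilon^{2\pi|\omega y|}\,dx\,dy\le\frac{CL}{\omega^2}\,\epsilon^{a(\omega)+4\eta}.$$

The last step uses Cauchy's estimates on discs of radius $1/L$, together with $\Lambda(y)+2\pi|\omega y|\ge a(\omega)$. Replacing $\Phi$ by its real part proves (ii). ∎

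5.6. *Proof of Theorem* 4.2. We may take the profiles $a^{(j)}$ in (5.4) to be piecewise linear and low-pass with $B>0$, and such that

$$\max_j\sup_{x\in C_j}\|a^{(j)}-a_x\|_\infty\to0\qquad\text{as }p\to\infty.$$

To do so, interpolate one low-pass profile from each cell, add a small constant, raise the passband slightly, and truncate at $\beta$.

By (2.5), $\rho(a^{(j)})\to\rho(a_x)$ for $x\in C_j$ whenever $a_x(0)<1$. If $a_x(0)>1$, then $\rho(a_x)=0$. In view of Fatou's lemma and Lemma 5.4, it suffices to prove the following.

(5.9) Fix $j$ with $a^{(j)}(0)<1$, and fix $r'<\rho(a^{(j)})$. Let $N_I$ be the number of samples in $I=I_j$. If $\eta$ is small enough and the signal is $X$, then $P(N\le n^2,\ N_I\le r'|I|)\to0$.

Write $a=a^{(j)}$. Choose $r$ with $\max(r',B)<r<\rho(a)$, and let $\eta\le\{1-\bar a(r)\}/10$.

*Exposed times are rare.* For $s\in I$, consider the samples taken before the scheme first requests a time beyond $s+W_0+\tau$, or stops. Call these the *record at $s$*. By the look-back restriction, the record contains every sample that will ever be taken in the window at $s$.

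Let $\mathbf T$ and $\mathbf Y$ be the times and observations in the record. Write $X_z$ for the function (5.4) with coefficient vector $z$, and define

$$\|\mathbf v\|_*^2=\min_z\{\|z\|^2+\sigma^{-2}\|\mathbf v-X_z(\mathbf T)\|^2\}=\mathbf v^{\mathsf T}\Sigma^{-1}\mathbf v.$$

Here $\Sigma$ is the covariance matrix that observations of $X$ would have if the times $\mathbf T$ were fixed in advance.

Call $s$ *exposed* if the following hold.

- Fewer than $K$ samples of the record lie in the window at $s$.
- $\|\mathbf Y\|_*\le n^2$.
- $\|\psi(\mathbf T)\|_*\le\epsilon^\eta$ for every tame burst $\psi$ at $s$.

This event depends only on the record.

Given the randomization, each sampling time is a function of earlier observations. Integrating the Gaussian likelihood over the coefficients of $X$ therefore shows that the likelihood ratio of the record, under $X+\psi$ against $X$, is

$$\exp\{\psi(\mathbf T)^{\mathsf T}\Sigma^{-1}\mathbf Y-\tfrac12\|\psi(\mathbf T)\|_*^2\}.$$

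If $s$ is exposed and $\psi$ is tame, this ratio is at least $1/2$, since $n^2\epsilon^\eta\to0$. Thus

$$P_X(s\text{ exposed})\le2P_{X+\psi}(\text{fewer than }K\text{ samples in the window}).\tag{5.10}$$

Now let the $\gamma_l$ in (5.5) be independent standard normal variables. With probability tending to 1, $\psi$ is tame and $X+\psi\in\mathcal B_F$.

If the window contains fewer than $K$ samples, some burst with a unit coefficient vector vanishes at all of them. It is negligible at the other samples, which number at most $1/\epsilon$, so the sum of its squared values at the samples is at most $\sigma^2$. Its supremum on $[0,n]$ is at least $\epsilon^{1-\eta}K^{-1/2}$.

Lemma 5.3, with $g_0=X$, shows that this has probability tending to zero. Averaging (5.10) over tame $\psi$ gives $P_X(s\text{ exposed})\to0$, uniformly in $s\in I$. Hence

$$E_X\,|\{s\in I:s\text{ is exposed}\}|=o(n).\tag{5.11}$$

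*Slow sampling exposes many times.* Suppose that $N\le n^2$ and $N_I\le r'|I|$. Suppose also that $\mathcal N$ and the event in Lemma 5.4 hold. Then every record satisfies $\|\mathbf Y\|_*^2\le CnL^2+4n^2L^2\le n^4$.

Consider a queue with arrivals at the sample times in $I$ and service time $1/r$. It is busy for total time $N_I/r$. So it is idle on a subset of $I$ of measure at least $(1-r'/r)|I|$. At an idle time $s_0$, the $i$th most recent arrival is no later than $s_0-i/r$.

Choose at least $cn/L$ idle times that are $2ML$ apart, and are at distance more than $ML+2(nL)^{1/2}$ from the ends of $I$. At each such $s_0$, apply Proposition 5.5, after translation, to the sample times in $[s_0-ML,s_0]$. The resulting sets $s_0+E$ are disjoint and have total measure at least $cc_0n$. We claim that all their points are exposed.

Let $s\in s_0+E$. Since $W_0+\tau=o(L)$, all times in the record at $s$ precede $s_0$. Part (i) of the proposition gives the first condition for exposure, and the second was checked above.

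Given a tame burst $\psi$ at $s$, expand the corresponding $\Phi$ in a Fourier series on $I$, and multiply the series by $\chi_I$. The product differs negligibly from $\Phi$ on the whole line, because the support of $\Phi$ is far from the ends of $I$.

By part (ii), the terms with $|\omega|\le\omega_1$ form a function $X_z$ with $\|z\|=O(\epsilon^{2\eta})$. The other terms sum to $O(\sigma\epsilon^{3\eta})$. At times before $s_0-ML$, the function $\Phi$ vanishes and $\psi$ is negligible. Therefore

$$\|\psi(\mathbf T)\|_*^2\le C\epsilon^{4\eta}+Cn^2\epsilon^{6\eta}\le\epsilon^{2\eta}.$$

This proves the claim. Markov's inequality and (5.11) now give (5.9). ∎

5.7. *Proof of Theorem* 4.4. For the upper bound, run the guard with $\eta=(\beta-1)/4$, $m_0=1$ and every proposal equal to zero. This scheme always has $N=O(nF)$, and it is reliable by Section 5.2. When $g=0$ there is no alarm on $\mathcal N$. Hence $EN=O(\ell n/W)$, which has the stated order.

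For the lower bound, let $1\le j\le L$ be an integer and put $m=\lceil L/j\rceil$, so that $L\le jm\le2L$. Let $K_1=\lceil C_1L\rceil$ and $h=K_1/F$. Consider an interval of length $2h$ in $[0,n]$, and translate it to $(-h,h)$. For $\mathbf x\in[-h,h]^j$, put

$$\psi_{\mathbf x}(t)=c_{\mathbf x}\operatorname{sinc}(t/h)^{K_1}\prod_{i=1}^j\{(t-x_i)/h\}^m,$$

with $c_{\mathbf x}>0$ chosen so that $\sup_{[-h,h]}|\psi_{\mathbf x}|=3\epsilon$.

A monic polynomial of degree $jm$ reaches modulus $4^{-jm}$ on $[-\frac12,\frac12]$, and on that interval $\operatorname{sinc}\ge2/\pi$. So $c_{\mathbf x}\le3(\pi/2)^{K_1}16^L$.

If $C_1$ is large, it follows that

$$|\psi_{\mathbf x}(t)|\le3\cdot2^{-K_1}64^L\le\sigma\epsilon^2\qquad\text{for }|t|\ge h.$$

In particular $\psi_{\mathbf x}\in\mathcal B_F$. If $C_2$ is large, then at points of the interval within $he^{-C_2j}$ of some $x_i$,

$$|\psi_{\mathbf x}|\le c_{\mathbf x}4^Le^{-C_2L}\le\sigma\epsilon^2.$$

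Restrict the $x_i$ to a grid of mesh $he^{-C_2j}$. This leaves at most $e^{C_3j^2}$ vectors $\mathbf x$.

Suppose that, when $g=0$, a reliable scheme takes at most $j/4$ samples in the interval on average. Then with probability at least $1/2$, it takes at most $j$ samples there, $|\hat g|\le\epsilon$ on $[0,n]$, and $\mathcal N$ holds. On this event some grid vector $\mathbf x$ has $|\psi_{\mathbf x}(T_i)|\le\sigma\epsilon^2$ for every $i$.

Hence one fixed $\mathbf x$ has this property on a subevent of probability at least $e^{-C_3j^2}/2$. On that subevent the log-likelihood ratio of $\psi_{\mathbf x}$ against zero is at least $-2L\epsilon-\epsilon^3$, and $\hat g$ is not within $\epsilon$ of $\psi_{\mathbf x}$. Therefore

$$\delta\ge e^{-C_3j^2}/4.$$

This is false for $j=\lfloor c\{\log(1/\delta)\}^{1/2}\rfloor$, if $c$ is small and $L$ is large. So each of $\lfloor n/2h\rfloor$ disjoint intervals receives more than $j/4$ samples on average. Since $h$ is of order $L/F$, the lower bound follows. ∎
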